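# Gradient conjugate priors and networks of finite capacity: a phase transition at $p/N=1/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient conjugate prior (GCP) network learns the mean, the variance, and the number $2\alpha$ of degrees of freedom of a Student's t predictive distribution. Gurevich and Stuke proved that $\alpha\to\infty$ on Gaussian data if each input is observed infinitely often. We determine when the Gaussian ground truth is still recovered from $N$ observations by a mean network with $p$ trained linear weights, where $p/N\to\kappa$. For high-dimensional random features, the maximum likelihood estimate of $\alpha$ above a large fixed floor tends to infinity if and only if $\kappa\le1/4$. Beyond this value, an equilibrium with $\alpha\approx 9/(8(4\kappa-1))$ bifurcates from infinity, and the network reports outliers in clean data. Below it, Wilks' law is inflated by the factor $1/(1-4\kappa)$, and we obtain a correction formula for $\alpha$. We also treat deterministic features and input-dependent variance and tail networks. Finally, we prove a general law: a smooth noise family has the local threshold $1/\Lambda$, where $\Lambda$ is the largest Ornstein–Uhlenbeck Rayleigh quotient of its shape scores.

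## 1 Introduction

A common way to quantify uncertainty in regression is to let neural networks output the parameters of a predictive distribution and to train them jointly by maximum likelihood. The gradient conjugate prior (GCP) method of Gurevich and Stuke [1] leads in this way to Student's t-distribution with a learned number $2\alpha$ of degrees of freedom. The same likelihood underlies robust t-regression [3] and deep evidential regression [4]. Learning $\alpha$ is attractive because the data decide how robust the fit should be. On Gaussian data the GCP flow has no equilibrium and $\alpha\to\infty$ [1], while outliers create an equilibrium with finite $\alpha$ [2]. A small $\alpha$ is therefore read as evidence of contamination.

These results concern a single input with infinitely many observations. In practice each input is observed once, and the number $p$ of weights is comparable with the sample size $N$. The mean network can then rearrange the residuals so that they look like a sample from the distribution being fitted. We ask when this feedback becomes self-sustaining. For Student's t-distribution, *it does so exactly when $p/N$ exceeds $1/4$.* We prove three results.

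1. For Gaussian data and features with nearly equal leverages, GCP networks with $p/N<1/4$ recover the Gaussian ground truth, up to the usual factor $1-p/N$ in the variance. Recovery fails above $1/4$ for delocalized features, and it fails at every ratio if the leverages are unequal (Theorem 3.1).
2. For an input-independent $\alpha$, we find the bifurcation at $1/4$ and the limit laws below it. The latter give a correction formula for $\alpha$ (Theorem 4.1).
3. The number $4$ is an eigenvalue of the Ornstein–Uhlenbeck operator, and an analogous threshold exists for every smooth noise family. With weight decay, $p$ is replaced by the effective number of degrees of freedom (Theorem 5.1).

The weights of the mean are unrestricted throughout, although the loss is not convex in them. The shape parameters range over a small neighborhood of the Gaussian limit that does not shrink with $N$. Some restriction of this kind is necessary: for $2\alpha<p/(N-p)$, interpolating $p$ points makes the likelihood unbounded [5].

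The closest earlier work is the following. Mammen [6] discovered that the residuals of a high-dimensional maximum likelihood fit are biased toward the assumed error distribution. That distribution is fixed in his work, so there is no feedback. The proportional-regime theory of M-estimators [7, 8] also fixes the shape of the loss. For fixed $p$, the limit law of the estimated degrees of freedom near the normal model is due to Hjort [9]. Ng, Zhu, Zhang, and Reid [10] recently observed in simulations that this estimate deteriorates as $p/N$ grows, and left the threshold open. We find it for Gaussian and nearly Gaussian noise. Rescaled Wilks laws and phase transitions are known in logistic regression [11, 12], and transitions in heteroscedastic networks were studied through a numerically solved field theory in [13]. To our knowledge, *neither the threshold $1/4$ nor the general law has appeared before.*

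Section 2 introduces the model and explains the mechanism. Sections 3–5 contain the three theorems, and Sec. 6 verifies their hypotheses for random features. Section 7 lists what remains open. The auxiliary lemmas are proved in Appendices A–D.

## 2 Motivation

For $a=(a_1,\dots,a_N)$, we write $\langle a\rangle=N^{-1}\sum_i a_i$ and $\|a\|^2=N^{-1}\sum_i|a_i|^2$, where $|\cdot|$ is the Euclidean norm. Scalar functions and products act coordinatewise. We denote by $Z$ a standard normal variable and by $\mathrm{He}_k$ the monic Hermite polynomials. "W.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $N$.

### 2.1 The predictive distribution near the Gaussian limit

A normal-gamma prior with parameters $m,\nu,\alpha,\beta$ yields a Student's t predictive distribution with mean $m$, with $2\alpha$ degrees of freedom, and with variance $V_{\rm est}=\beta(\nu+1)/((\alpha-1)\nu)$. The GCP update is gradient ascent for its log-likelihood [1, Lemma 2.1].

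Set $\eta=1/(2\alpha)\in[0,1/4]$ and $\theta=(b,\eta)$. Let $f(r;\theta)$ be the Student density with mean $0$, variance $e^{2b}$, and $1/\eta$ degrees of freedom. It is normal for $\eta=0$. The function $g(r;\theta):=\ln\big(f(r;\theta)/f(r;0)\big)$ equals

$$
g=c_0(\eta)-b-\frac{\ln(1-2\eta)}2+\frac{r^2}2-\frac{1+\eta}2\int_0^{r^2e^{-2b}/(1-2\eta)}\frac{d\tau}{1+\eta\tau},\tag{2.1}
$$

where

$$
c_0(\eta)=\ln\frac{\Gamma(\alpha+1/2)}{\alpha^{1/2}\Gamma(\alpha)}=-\frac12\int_0^\infty e^{-\tau}\tanh\frac{\eta\tau}2\,\frac{d\tau}\tau .
$$

Most of our arguments use only the following properties of a family of densities with standard normal $f(\cdot;0)$.

**Condition 2.1.** The parameter $\theta=(b,\eta)$ lies in $\Theta=\mathbb R\times\Theta'$, where $\Theta'\ne\{0\}$ is a closed convex cone in $\mathbb R^n$. Put $\Theta_\varepsilon=\{\theta\in\Theta:|\theta|\le\varepsilon\}$. For some $\varepsilon_0>0$, the following hold.

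1. The function $g$ is smooth on $\mathbb R\times\Theta_{\varepsilon_0}$. Each of its partial derivatives is bounded by a polynomial in $|r|$, uniformly in $\theta$.
2. On the same set, $-\ln f(r;\theta)\ge c\min(r^2,1/|\theta|)-C$.
3. The score $s=\nabla_\theta g(\cdot;0)$ has the form $(\mathrm{He}_2,s_\eta)$. The components of $s_\eta$ are linearly independent and orthogonal to $1,r,r^2$ under the normal law. Moreover, $\mathbb E\nabla^2_\theta g(Z;0)=-\mathbb E\,s(Z)s(Z)^T$.

By (2.1), Student's family satisfies this condition with $\Theta'=[0,\infty)$ and $s_\eta=\mathrm{He}_4/4$.

### 2.2 The mean network and its residuals

Let $m(x,w)=w^T\varphi(x)$, where $\varphi(x)\in\mathbb R^p$ is the output of fixed hidden layers or the tangent feature vector of a linearized network. Let $X$ be the matrix with rows $\varphi(x_i)^T$. Our **basic model** is

$$
y=Xw_*+V^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_N).
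$$

Let $H$ be the orthogonal projection onto the column space of $X$, and assume that $\kappa_N:=\operatorname{tr}H/N\to\kappa\in[0,1)$. If $X$ has full column rank, then $\kappa_N=p/N$. The standardized least squares residual and its covariance are

$$
z=v^{-1/2}(I-H)y,\qquad v=(1-\kappa_N)V,\qquad \Sigma=\frac{I-H}{1-\kappa_N}.\tag{2.2}
$$

This is a particular case of the following setting.

**Condition 2.2.** The matrix $H$ is deterministic and symmetric, $0\preceq H\preceq I$, and $\operatorname{tr}H/N\to\kappa$. The vector $z$ is centered Gaussian with covariance $\Sigma\preceq K(I-H)$, where $K\ge1$ is a constant.

**Definition 2.1.** Set

$$
\Delta_N=\frac1N\sum_i(\Sigma_{ii}-1)^2,\qquad D_N=\frac1N\sum_{i\ne j}\Sigma_{ij}^4 .
$$

The features are *balanced* if $\Delta_N\to0$ and *delocalized* if $D_N\to0$.

In the basic model, $(1-\kappa_N)^2\Delta_N$ is the empirical variance of the leverages $H_{ii}$. Both properties hold for all features if $\kappa=0$, because $\sum_{i,j}H_{ij}^2=N\kappa_N$. For $\kappa>0$, they hold for the random features of Sec. 6.

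### 2.3 Feedback between the shape and the residuals

For $\theta=(\theta_i)\in\Theta^N$, define

$$
F(\theta)=\sup_{u\in\mathbb R^N}\Big\{\big\langle g(z+H^{1/2}u;\theta)\big\rangle-\tfrac12\|u\|^2\Big\}.\tag{2.3}
$$

We identify a point of $\Theta$ with the corresponding constant vector.

In the basic model, let $L$ be the average log-likelihood of a fit minus that of the best homoscedastic Gaussian fit. The standardized residual of any $w$ is $z+\delta$, where $\delta\in\operatorname{ran}H$ is orthogonal to $z$. Hence, for $V_{\rm est}(x_i)=ve^{2b_i}$ and $\alpha(x_i)=1/(2\eta_i)$,

$$
\max_wL=F(\theta)-\tfrac12\big(\|z\|^2-1-\ln\|z\|^2\big).\tag{2.4}
$$

The subtracted term is nonnegative and $O_P(1/N)$.

Linearizing $g$ in (2.3) suggests that $F$ is close to

$$
G(\theta):=\big\langle\mathbb E\,g(z;\theta)\big\rangle+\tfrac12\,\mathbb E\big\|H^{1/2}\big(\theta\cdot s'(z)\big)\big\|^2 ,\tag{2.5}
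$$

where a prime denotes $\partial/\partial r$. For Student's family and $\theta=(0,\eta)$, the first term is about $-\frac34\eta^2$, which is the cost of the wrong shape. The second term is about $\frac12\kappa\eta^2\,\mathbb E\,\mathrm{He}_3(Z)^2=3\kappa\eta^2$, which is the gain from refitting the mean. They balance at $\kappa=1/4$.

This is only a heuristic. Its main gap is that the network may abandon some observations altogether, since large residuals have only a logarithmic cost. Appendix B closes this gap.

### 2.4 Practical approaches

For nearly Gaussian data, the results below suggest the following procedure.

1. Compute the leverages. If they vary substantially, or if their mean $\kappa$ exceeds $1/4$, then a finite fitted $\alpha$ is not evidence of outliers.
2. If the features are balanced and delocalized and $\kappa<1/4$, apply to an input-independent fit the *correction formulas*

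$$
\tilde V=\frac{V_{\rm est}}{1-\kappa},\qquad \tilde\alpha=\frac{(1-\kappa)^2}{1-4\kappa}\,\alpha ,\tag{2.6}
$$

and multiply the likelihood ratio statistic for normality by $1-4\kappa$. The first formula in (2.6) is the classical one.

## 3 Likelihood of GCP networks

### 3.1 The threshold

In this section we consider Student's family in the basic model. The variance and $\alpha$ are given by networks of any architecture. Let $\mathcal T_N\subset\Theta^N$ be the set of their possible outputs $(b(x_i),\eta(x_i))_{i\le N}$.

**Condition 3.1.** The set $\mathcal T_N$ contains the constant vectors. For each $\varrho>0$, the set $\mathcal T_N\cap\Theta_1^N$ can be covered by $e^{o(N)}$ balls of radius $\varrho$ in the maximum norm.

The covering bound holds, for example, for networks with $q_N$ bounded weights whose outputs are $\ell_N$-Lipschitz in the weights (in the maximum norms), provided that $q_N\ln(2+\ell_N)=o(N)$.

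An *$\varepsilon$-admissible fit* consists of arbitrary weights $w\in\mathbb R^p$ and of outputs

$$
V_{\rm est}(x_i)=V_0e^{2b_i},\qquad\alpha(x_i)=1/(2\eta_i),
$$

where $V_0>0$ is arbitrary and $(b,\eta)\in\mathcal T_N\cap\Theta_\varepsilon^N$.

**Theorem 3.1.** *Let Condition 3.1 hold. There is $\varepsilon_*=\varepsilon_*(\kappa)>0$ such that the following are true for each $\varepsilon\in(0,\varepsilon_*]$.*

1. *Let the features be balanced, and let $\kappa<1/4$. Then every sequence of $\varepsilon$-admissible fits with $L\ge-o_P(1)$ satisfies*
$$
\|1/\alpha\|\to0,\qquad \Big\|\frac{V_{\rm est}}{1-\kappa}-V\Big\|\to0\qquad\text{in probability.}
$$
2. *Suppose that either $\liminf\Delta_N>0$, or the features are balanced and $\liminf\big(\kappa-(1-\kappa)D_N\big)>1/4$. Then there are $c,c'>0$ such that, w.h.p., some $\varepsilon$-admissible fit with constant $\alpha$ and $V_{\rm est}$ has $L\ge2c$, and every $\varepsilon$-admissible fit with $L\ge c$ satisfies*
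$$
\|1/\alpha\|+\big\|\ln V_{\rm est}-\langle\ln V_{\rm est}\rangle\big\|\ge c'.
$$

**Remark 3.1.** For balanced and delocalized features, the two items cover all $\kappa\ne1/4$. They concern level sets of the likelihood and therefore do not depend on the optimizer. In particular, item 1 applies to every admissible fit that is at least as likely as least squares.

### 3.2 Expansion of the likelihood. Proof of Theorem 3.1

The first lemma justifies the approximation (2.5).

**Lemma 3.1.** *Let Conditions 2.1 and 2.2 hold. Assume that $f$ is even in $r$ or that the features are balanced. There are $\varepsilon_1,C>0$, depending only on the family and on $K$, with the following property. If $\varepsilon\le\varepsilon_1$ and a deterministic set $\mathcal T\subset\Theta_\varepsilon^N$ has covering numbers $e^{o(N)}$ as in Condition 3.1, then*

$$
F(\theta)\le G(\theta)+C\varepsilon^{1/2}\|\theta\|^2+o_P(1)\quad\text{uniformly in }\theta\in\mathcal T.\tag{3.1}
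$$

*Moreover, for each fixed $\theta\in\Theta_\varepsilon$,*

$$
F(\theta)\ge G(\theta)-C|\theta|^3-o_P(1).\tag{3.2}
$$

*Proof.* See Appendix B. ∎

The second lemma shows that the overall scale needs no constraint.

**Lemma 3.2.** *Consider Student's family in the basic model. For each $\varepsilon'>0$, there are $\varepsilon,c>0$, depending only on $\varepsilon'$ and $K$, such that w.h.p. $F(\theta+(t,0))\le-c$ for all $\theta\in\Theta_\varepsilon^N$ and all $|t|\ge\varepsilon'$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.1.* Take a small $\varepsilon'=\varepsilon'(\kappa)$, and let $\varepsilon_*\le\varepsilon'$ be given by Lemma 3.2. Write $V_0=ve^{2t}$. By (2.4) and Lemma 3.2, w.h.p. all the fits under consideration have $|t|<\varepsilon'$. We absorb $t$ into $b$. Then $\theta$ ranges over a subset of $\Theta_{2\varepsilon'}^N$ with covering numbers $e^{o(N)}$, and Lemma 3.1 applies.

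We have $\theta_i\cdot s'(r)=2b_ir+\eta_i\mathrm{He}_3(r)$ and $\mathbb E(\theta_i\cdot s(Z))^2=2b_i^2+\frac32\eta_i^2$. For balanced features, (A.1) and (A.2) give, uniformly in $\theta$,

$$
G(\theta)=-\|b\|^2-\frac34\|\eta\|^2+\frac1N\sum_{i,j}H_{ij}\big(2b_ib_j\Sigma_{ij}+3\eta_i\eta_j\Sigma_{ij}^3\big)+O\big(\langle|\theta|^3\rangle\big)+o(1).\tag{3.3}
$$

*Item 1.* By (2.2), $H_{ij}=-(1-\kappa_N)\Sigma_{ij}$ for $i\ne j$. Since $\eta_i\ge0$,

$$
\sum_{i,j}H_{ij}\Sigma_{ij}^3\eta_i\eta_j\le\sum_iH_{ii}\Sigma_{ii}^3\eta_i^2 .
$$

The matrix $(H_{ij}\Sigma_{ij})$ has nonpositive off-diagonal entries, and its row sums vanish because $H\Sigma=0$. Therefore,

$$
\sum_{i,j}H_{ij}\Sigma_{ij}b_ib_j=\frac12\sum_{i\ne j}|H_{ij}\Sigma_{ij}|(b_i-b_j)^2\le2\sum_iH_{ii}\Sigma_{ii}b_i^2 .
$$

By balance, replacing $H_{ii}$ by $\kappa$ and $\Sigma_{ii}$ by $1$ on the right-hand sides costs $o(N)$. Thus, (3.1) and (3.3) yield

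$$
L\le F(\theta)\le-(1-4\kappa)\Big(\|b\|^2+\frac34\|\eta\|^2\Big)+C(\varepsilon')^{1/2}\|\theta\|^2+o_P(1).
$$

For small $\varepsilon'$, the inequality $L\ge-o_P(1)$ forces $\|\theta\|\to0$ in probability. Since $v\to(1-\kappa)V$, item 1 follows.

*Item 2.* We have $\mathbb E\,\mathrm{He}_4(z_i)=3(\Sigma_{ii}-1)^2$, so that $G(0,\eta)\ge\frac34\Delta_N\eta-C\eta^2$ for all features. For balanced features, (3.3) gives

$$
G(0,\eta)=3\big(\kappa-(1-\kappa)D_N-\tfrac14\big)\eta^2+O(\eta^3)+o(1).
$$

Under either hypothesis, (3.2) with a small fixed $\eta>0$ provides a fit with $L\ge2c$ w.h.p.

Now let $\theta$ be arbitrary. Put $\bar b=\langle b\rangle$ and $\theta^\perp=\theta-(\bar b,0)$. Since $Hz=0$ and $\operatorname{tr}\Sigma=N$,

$$
G(\bar b,0)=-\bar b+\tfrac12\big(1-e^{-2\bar b}\big)\le-\tfrac12\bar b^2 .
$$

The function $G$ is Lipschitz with respect to $\|\cdot\|$, uniformly in $N$. For small $\varepsilon'$, (3.1) therefore gives $F(\theta)\le C\|\theta^\perp\|+o_P(1)$. Hence $L\ge c$ implies $\|\theta^\perp\|\ge c/(2C)$ w.h.p., which proves item 2. ∎

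## 4 Input-independent $\alpha$

### 4.1 Bifurcation from infinity. The correction formula

Now let $\alpha$ and $V_{\rm est}$ be constants, as in classical t-regression. We maximize the likelihood over $w\in\mathbb R^p$, $V_{\rm est}>0$, and $\alpha\in[\alpha_0,\infty]$. Let $\hat\alpha$, $\hat\eta=1/(2\hat\alpha)$, and $\hat L$ be the values at any maximizer. In contrast to Theorem 3.1, the floor $\alpha_0$ does not depend on $\kappa$. Thus $1/4$ is the exact threshold of one fixed estimator.

**Theorem 4.1.** *There is an absolute constant $\alpha_*$ with the following property. Fix $\alpha_0\ge\alpha_*$, and consider the basic model with balanced and delocalized features and $\kappa\le1/2$. Then a maximizer exists w.h.p., and the following hold.*

1. *If $\kappa\le1/4$, then $\hat\alpha\to\infty$ in probability. If $\kappa>1/4$, then w.h.p. $\hat\alpha\le C$ and $\hat L\ge c$.*
2. *If $\kappa-1/4$ is positive and sufficiently small, then w.h.p.*
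$$
\hat\alpha=\frac{9}{8(4\kappa-1)}\Big(1+O\big((4\kappa-1)^{1/2}\big)\Big),
$$
*with an absolute implied constant.*
3. *Let $\kappa<1/4$ and $\Delta_N=o(N^{-1/2})$. Write $x_+=\max(x,0)$. Then*
$$
2N\hat L\ \xrightarrow{d}\ \frac{Z_+^2}{1-4\kappa}.
$$
*If the $\xi_i$ are instead i.i.d. with the Student density $f(\cdot\,;0,aN^{-1/2})$, where $a\ge0$, then*
$$
N^{1/2}\hat\eta\ \xrightarrow{d}\ \frac{\big((1-\kappa)^2a+(2/3)^{1/2}Z\big)_+}{1-4\kappa}.
$$

**Remark 4.1.** The restriction $\kappa\le1/2$ only serves to make $\alpha_*$ absolute. Larger $\kappa$ are covered by Theorem 3.1, item 2.

**Remark 4.2.** By item 3, the limit law of $N^{1/2}/(2\tilde\alpha)$, with $\tilde\alpha$ from (2.6), has the true value $a$ as its median. The uncorrected likelihood ratio test of normality with nominal level $5\%$ has asymptotic level about $23\%$ at $\kappa=0.2$. By item 1, its level is $100\%$ for $\kappa>1/4$.

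**Corollary 4.1.** *In the setting of Theorem 4.1, there are $h_0,c>0$ such that, for $\kappa\le1/4+h_0$, w.h.p. the region $\{\alpha>\alpha_0,\ L\ge-c\}$ is forward invariant for the unconstrained GCP gradient flow. If $1/4<\kappa\le1/4+h_0$, this region contains an equilibrium that is a local maximum of the likelihood and whose $\alpha$ is given by item 2.*

Thus, capacity alone produces the bifurcation from infinity that is produced by outliers in [2].

### 4.2 Proof of Theorem 4.1

**Lemma 4.1.** *Under the assumptions of Theorem 4.1, there is an absolute $\varepsilon_1>0$ such that w.h.p., for all $\theta\in\Theta_{\varepsilon_1}$,*

$$
F(\theta)=\ell_bb+\ell_\eta\eta+Q_N(\theta)+T_N(\theta)+O\big(|\theta|^4+N^{-2}\big),\tag{4.1}
$$

*where $\ell_b=\langle\mathrm{He}_2(z)\rangle=O_P(N^{-1/2})$ and $\ell_\eta=\frac14\langle\mathrm{He}_4(z)\rangle=o_P(1)$. The quadratic form $Q_N$ converges in probability to $-b^2-\frac34(1-4\kappa)\eta^2$. The coefficient of $\eta^3$ in the cubic form $T_N$ converges in probability to*

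$$
c_3(\kappa)=3-30\kappa+54\kappa^2 .
$$

*W.h.p., the implied constant in (4.1) and all coefficients of $T_N$ are bounded by an absolute constant.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 4.1 and Corollary 4.1.* For large $N$, we may take $K=3$. Choose a small absolute $\varepsilon'$, and let $1/(2\alpha_*)\le\varepsilon'$ be given by Lemma 3.2. W.h.p., the maximization can then be restricted to $|b|\le\varepsilon'$. On this compact set of $\theta$, the log-likelihood tends to $-\infty$ as $|Xw|\to\infty$. Hence a maximizer $\hat\theta$ exists, and $F(\hat\theta)\ge F(0)=0$.

The terms of $T_N$ that contain $b$ are bounded by $C|b|(b^2+\eta^2)\le b^2/4+C\eta^4$. Put $h=\kappa-1/4$ and $P(\eta)=3h\eta^2+c_3(\kappa)\eta^3$. Then (4.1) gives, uniformly in $\theta$,

$$
F(\theta)\le-\tfrac12b^2+P(\eta)+C\eta^4+o_P(1),\qquad F(0,\eta)\ge P(\eta)-C\eta^4-o_P(1).\tag{4.2}
$$

For $\kappa\in[1/5,1/3]$, we have $c_3\le-4/5$. For $\kappa\le1/5$, we have $c_3\le3$ and $h\le-1/20$. Consequently, if $\varepsilon'$ is small,

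$$
F(\theta)\le-\tfrac12b^2+3h_+\eta^2-\tfrac12\eta^3+o_P(1)\qquad\text{for }\kappa\le1/3.\tag{4.3}
$$

*Item 1.* For $h\le0$, (4.3) implies that $\hat\theta\to0$. For $h>0$, apply Theorem 3.1, item 2, to the class of constants, with $\varepsilon\le\min(\varepsilon_*,1/(2\alpha_0))$. It gives $\hat L\ge2c$, and either $\hat\eta>\varepsilon$ or $1/\hat\alpha\ge c'$.

*Item 2.* Since $c_3(1/4)=-9/8$, we have, for bounded $x$,

$$
P(hx)=h^3\big(3x^2-\tfrac98x^3\big)+O(h^4).
$$

The polynomial in brackets has a unique maximum on $[0,\infty)$. It is positive, nondegenerate, and attained at $x=16/9$. For small $h$, the second inequality in (4.2) gives $F(\hat\theta)\ge h^3$ w.h.p., and then (4.3) gives $\hat\eta\le6h$. Comparing the two inequalities in (4.2), we see that $x=\hat\eta/h$ maximizes the polynomial up to $O(h)$. Hence $\hat\eta/h=16/9+O(h^{1/2})$, which is item 2.

*Corollary 4.1.* By (4.3) and Lemma 3.2, if $h_0$ is small, then w.h.p. $L<-c$ on the whole set $\{\alpha=\alpha_0\}$. Since $L$ does not decrease along the flow, the region is invariant. For $0<h\le h_0$, the maximizer is interior by item 2, so it is an equilibrium.

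*Item 3.* We first find the limit law of $\ell_\eta$. In terms of the Wick powers from Appendix A,

$$
\mathrm{He}_4(z_i)=\,:\!z_i^4\!:+\,6(\Sigma_{ii}-1):\!z_i^2\!:+\,3(\Sigma_{ii}-1)^2 .
$$

Sum over $i$ and divide by $N^{1/2}$. The last term gives $3N^{1/2}\Delta_N\to0$. The middle term gives a centered variable with variance at most $72K^2\Delta_N\to0$.

The first term gives a multiple Wiener integral of order $4$ with variance $24N^{-1}\sum_{i,j}\Sigma_{ij}^4\to24$. For $k=1,2,3$, the squared norm of the $k$th contraction of its kernel is

$$
N^{-2}\operatorname{tr}\big((\Sigma^{\circ k}\Sigma^{\circ(4-k)})^2\big)\le K^8/N .
$$

A vector of multiple Wiener integrals of fixed orders is asymptotically normal if its covariance matrix converges and these contractions tend to zero for each component (the theorems of Nualart–Peccati and Peccati–Tudor, see [14, Theorems 5.2.7 and 6.2.3]). We apply this to the above integral together with $Y_N=\frac14N^{-1/2}\sum_j\mathrm{He}_4(\xi_j)$. Since $\operatorname{Cov}(z_i,\xi_j)=(1-\kappa_N)^{1/2}\Sigma_{ij}$, we obtain

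$$
(N^{1/2}\ell_\eta,\,Y_N)\xrightarrow{d}\mathcal N\left(0,\ \frac32\begin{pmatrix}1&(1-\kappa)^2\\(1-\kappa)^2&1\end{pmatrix}\right).\tag{4.4}
$$

The limit of $Q_N$ is negative definite, $\hat\theta\to0$, and $F(\hat\theta)\ge0$. Hence (4.1) gives $\hat\theta=O_P(N^{-1/2})$. On this scale,

$$
F(\theta)=\ell_bb-b^2+\ell_\eta\eta-\tfrac34(1-4\kappa)\eta^2+o_P(1/N).
$$

The term subtracted in (2.4) equals $\ell_b^2/4+o_P(1/N)$. Maximizing, we find

$$
N^{1/2}\hat\eta=\frac{2(N^{1/2}\ell_\eta)_+}{3(1-4\kappa)}+o_P(1),\qquad 2N\hat L=\frac{2(N^{1/2}\ell_\eta)_+^2}{3(1-4\kappa)}+o_P(1).\tag{4.5}
$$

Together with (4.4), this settles the Gaussian case.

By Taylor's formula, the log-likelihood ratio of the Student noise to the Gaussian noise is $aY_N-\frac34a^2+o_P(1)$. The two laws are therefore contiguous, and (4.5) remains valid for the Student noise. By Le Cam's third lemma [15, Example 6.7], the limit of $N^{1/2}\ell_\eta$ is shifted by its asymptotic covariance with $aY_N$, which is $\frac32(1-\kappa)^2a$. Substitution into (4.5) completes the proof. ∎

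## 5 Role of the number 4

### 5.1 General noise families

For a family satisfying Condition 2.1, put

$$
\Lambda=\max_{\eta\in\Theta'\setminus\{0\}}\frac{\mathbb E\,(\eta\cdot s_\eta'(Z))^2}{\mathbb E\,(\eta\cdot s_\eta(Z))^2}.
$$

If $\eta\cdot s_\eta=\sum_{k\ge3}a_k\mathrm{He}_k/\sqrt{k!}$, the quotient equals $\sum ka_k^2/\sum a_k^2$. This is the Rayleigh quotient of the Ornstein–Uhlenbeck operator. It arises from (2.3) in the same way as the Poincaré inequality arises from infimum convolutions [16].

**Theorem 5.1.** *Let Conditions 2.1 and 2.2 hold, let the features be balanced and delocalized, and let $\limsup\operatorname{tr}(H\Sigma)/N<1/2$. Fix a sufficiently small $\varepsilon>0$, and let $\hat\theta=(\hat b,\hat\eta)$ maximize $F$ over $\Theta_\varepsilon$ up to $o_P(1)$.*

1. *If $\kappa\Lambda<1$, then $\hat\theta\to0$ in probability.*
2. *If $\kappa\Lambda>1$, then there is $c>0$ such that w.h.p. $F(\hat\theta)\ge c$ and $|\hat\eta|\ge c$.*

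*Proof.* Put $S=\eta\cdot s_\eta$, so that $\theta\cdot s'(r)=2br+S'(r)$. Gaussian integration by parts shows that $S'$ is orthogonal to $1$ and $r$. By (A.1), Lemma A.1, and Condition 2.1,

$$
G(\theta)=-\Big(1-\frac{2\operatorname{tr}(H\Sigma)}N\Big)b^2-\frac12\Big(\mathbb E\,S(Z)^2-\kappa\,\mathbb E\,S'(Z)^2\Big)+O(|\theta|^3)+o(1),
$$

uniformly on $\Theta_\varepsilon$. If $\kappa\Lambda<1$, then (3.1) gives $F(\theta)\le-c|\theta|^2+o_P(1)$. Since $F(0)=0$, item 1 follows.

If $\kappa\Lambda>1$, take $b=0$ and a small $\eta$ in the maximizing direction. Then (3.2) gives $F(\hat\theta)\ge c$ w.h.p. On the other hand, (3.1) gives $F(\theta)\le C|\eta|^2+o_P(1)$. This proves item 2. ∎

Student's family has $\Lambda=4$. For odd $k\ge3$, the skewed densities $f(r;0)\big(1+\tanh(\eta\,\mathrm{He}_k(r))\big)$, with a scale parameter added, have $\Lambda=k$. In particular, a skewness parameter with the score $\mathrm{He}_3$ has the threshold $1/3$.

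**Corollary 5.1.** *If the family has $n$ unconstrained shape parameters, then the threshold in Theorem 5.1 is at most $1/(n+2)$.*

*Proof.* Some $\eta\ne0$ satisfies the $n-1$ linear equations $a_3=\dots=a_{n+1}=0$. Hence $\Lambda\ge n+2$. ∎

Thus the sample size must dominate the *product* $p(n+2)$, and not merely the total number of parameters.

### 5.2 Weight decay and heteroscedastic data

Theorem 5.1 applies beyond the basic model. Fix reference variances $\mathsf V=\operatorname{diag}(v_i)$, and subtract $\lambda|w|^2/2$ from the log-likelihood. Let $\hat w$ be the maximizer at $\theta=0$, and put

$$
\tilde X=\mathsf V^{-1/2}X,\qquad z=\mathsf V^{-1/2}(y-X\hat w),\qquad H=\tilde X(\tilde X^T\tilde X+\lambda I)^{-1}\tilde X^T .
$$

Model the standardized residuals by $f(\cdot;\theta)$. Completing the square in $w$ shows that the maximal penalized log-likelihood exceeds its value at $\theta=0$ by $NF(\theta)$. Since $z=(I-H)\mathsf V^{-1/2}y$, the requirement on $z$ in Condition 2.2 holds in the following two cases.

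* We have $\lambda=0$, and the noise is independent Gaussian with variances $V_i\le Kv_i$. Here $H$ is a projection and $H\Sigma=0$.
* We have $\lambda>0$, and $y$ is centered Gaussian with covariance at most $K(XX^T/\lambda+\mathsf V)$. This covers Gaussian ground truth weights and allows $p>N$.

Balance means that the $v_i$ match the variances of the residuals. The hypothesis on $\operatorname{tr}(H\Sigma)$ means that the Gaussian fit is stable with respect to its overall scale. Under the hypotheses of Theorem 5.1, an overparametrized network develops spurious Student tails once its effective number of degrees of freedom $\operatorname{tr}H$ exceeds $N/4$.

## 6 Features of multi-layer networks

Concentration of leverages is well known, see [17]. We give a short proof that also yields delocalization. The theorems above then apply conditionally on the inputs.

**Lemma 6.1.** *Let the rows of $X$ be i.i.d. with an invertible second moment matrix $M$. Assume that $\psi=M^{-1/2}\varphi(x)$ satisfies*

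$$
\operatorname{Var}(\psi^TA\psi)\le C\operatorname{tr}A^2\quad\text{for all symmetric }A.\tag{6.1}
$$

*If $p/N\to\kappa<1$, then $\kappa_N\to\kappa$, $\Delta_N\to0$, and $D_N\to0$ in probability.*

By the Gaussian Poincaré inequality, (6.1) holds if $x$ is standard Gaussian, $\varphi$ is a network of any depth with a bounded Lipschitz constant, and $M\succeq cI$. For centered Gaussian features, $H_{ii}$ has the $\mathrm{Beta}(p/2,(N-p)/2)$ distribution. Then $\Delta_N=O_P(1/N)$, so that Theorem 4.1, item 3, applies as well.

*Proof.* The matrix $H$ does not change if we replace the rows by the vectors $\psi_i^T$. For $\mu>0$, set

$$
R=(X^TX+\mu NI)^{-1},\qquad H^\mu=XRX^T\preceq H,\qquad T=\operatorname{tr}R .
$$

Define $R_i$ and $R_{ij}$ in the same way with the indicated rows removed. Then $H^\mu_{ii}=q_i/(1+q_i)$, where $q_i=\psi_i^TR_i\psi_i$. By (6.1) and the bound $|\operatorname{tr}R_i-T|\le1/(\mu N)$,

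$$
\mathbb E\big(H^\mu_{ii}-T/(1+T)\big)^2\to0.\tag{6.2}
$$

Since $\operatorname{tr}H^\mu=p-\mu NT$, it follows that $T/(1+T)=\kappa-\mu T+o_P(1)$. Hence $T\le\kappa/(1-\kappa)+o_P(1)$, and

$$
\frac1N\sum_{i,j}(H-H^\mu)_{ij}^2\le\frac{\operatorname{tr}(H-H^\mu)}N\le\frac{\mu\kappa}{1-\kappa}+o_P(1).\tag{6.3}
$$

For $i\ne j$, the Sherman–Morrison formula gives $|H^\mu_{ij}|\le|\psi_i^TR_{ij}\psi_j|$. Furthermore, (6.1) implies $\mathbb E(a^T\psi)^4\le C|a|^4$ and $\mathbb E|\psi|^4\le Cp^2$. Thus $\mathbb E(H^\mu_{ij})^4=O(N^{-2})$ for fixed $\mu$. The entries of $H-H^\mu$ are at most $1$ in modulus, so (6.3) also bounds the normalized sum of their fourth powers. Combining these facts with (6.2) and letting $\mu\to0$ proves all three assertions. ∎

## 7 Conclusion

We asked whether a network that learns the shape of the noise together with the mean recognizes Gaussian data as Gaussian. For balanced and delocalized features, the answer is decided by the product $\kappa\Lambda$, and GCP networks have $\Lambda=4$. Below the threshold, the estimated tail parameter is amplified by an explicit factor, which can be corrected. Above it, the likelihood prefers a distribution that did not generate the data.

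The following questions are not settled here.

1. The floor $\alpha_*$ is not explicit, and we do not follow the branch of equilibria far from $\kappa=1/4$.
2. We describe maximizers, level sets, and an invariant region. We do not prove that each trajectory of the flow reaches a maximizer.
3. The mean is linear in its trained weights. Training its hidden layers requires new arguments.
4. Noise at a fixed distance from the Gaussian law, such as a fixed percentage of outliers, is not covered.

## Appendix A. Gaussian estimates

Let Condition 2.2 hold. We use two standard inequalities for a function $h$ of a standard Gaussian vector [18]. If $h$ is $\ell$-Lipschitz, then $\mathbb Ee^{h-\mathbb Eh}\le e^{\ell^2/2}$. For smooth $h$ and $k\ge2$, we have $\mathbb E|h-\mathbb Eh|^k\le C_k\mathbb E|\nabla h|^k$. We also use Schur's bound $\Sigma^{\circ k}\preceq K^kI$ for entrywise powers.

Call a $C^1$ function *tame* if its gradient is polynomially bounded. Since $z_i$ has the law of $\Sigma_{ii}^{1/2}Z$ and $\Sigma_{ii}\le K$, every tame $h$ satisfies

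$$
|\mathbb Eh(z_i)-\mathbb Eh(Z)|\le C|\Sigma_{ii}-1|.\tag{A.1}
$$

The Wick power $:\!z_i^k\!:\;=\Sigma_{ii}^{k/2}\mathrm{He}_k(z_i/\Sigma_{ii}^{1/2})$ is a polynomial in $z_i$ and $\Sigma_{ii}$. It satisfies

$$
\mathbb E\big[:\!z_i^k\!:\;:\!z_j^l\!:\big]=\delta_{kl}\,k!\,\Sigma_{ij}^k,\qquad \mathbb E\big\|\mathrm{He}_k(z)\,-:\!z^k\!:\big\|^2\le C_k\Delta_N.\tag{A.2}
$$

**Lemma A.1.** *Let the features be balanced and delocalized. If $h_1,h_2$ are tame and $h_2$ is orthogonal to $1$ and $r$, then*

$$
N^{-1}\mathbb E\,h_1(z)^THh_2(z)\to\kappa\,\mathbb E\,h_1(Z)h_2(Z).
$$

*Proof.* By (A.1) and $H\preceq I$, we may replace $h_1,h_2$ by truncations of their Hermite series with an arbitrarily small asymptotic error. By (A.2), it remains to show that $N^{-1}\sum_{i,j}H_{ij}\Sigma_{ij}^k\to\kappa$ for $k\ge2$. The diagonal part tends to $\kappa$ by balance. Since $\sum H_{ij}^2\le N$, the Cauchy–Schwarz inequality bounds the rest by $K^{k-2}D_N^{1/2}$. ∎

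**Lemma A.2.** *Let $\psi$ be tame, and put $d=H(\psi(z)-\mathbb E\psi(z))$. Then $\mathbb E|d_i|^k\le C_k$ for all $k$. For each tame function $P$ of two variables, $\langle P(z,d)\rangle-\mathbb E\langle P(z,d)\rangle\to0$ in probability.*

*Proof.* We have $|\nabla_zd_i|^2=\sum_jH_{ij}^2\psi'(z_j)^2$ and $\sum_jH_{ij}^2\le1$. Minkowski's inequality and the Gaussian moment inequality give the first assertion. Next,

$$
\operatorname{Var}\langle P(z,d)\rangle\le\frac C{N^2}\,\mathbb E\Big(|\partial_1P(z,d)|^2+\max_j\psi'(z_j)^2\,|\partial_2P(z,d)|^2\Big).
$$

Since $\mathbb E\max_j\psi'(z_j)^4\le CN$ and $\mathbb E|\partial_lP(z,d)|^4\le CN^2$, the right-hand side is $O(N^{-1/2})$. ∎

## Appendix B. Proof of Lemma 3.1

**1. The gain from abandoning observations.** For functions $h=(h_1,\dots,h_N)$, put

$$
\mathcal M(h)=\sup_u\Big\{\sum_ih_i\big(z_i+(H^{1/2}u)_i\big)-\tfrac12|u|^2\Big\}.
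$$

If $|h_i''|\le1/2$, the maximizer $u^*$ is unique. The vector $r^*=z+H^{1/2}u^*$ solves $r^*=z+Hh'(r^*)$ and is therefore $2$-Lipschitz in $z$.

In the next lemma, observation $i$ may be discarded at the price $J_i$. The proof combines the mean-shift view of a truncated loss [19] with the union bound familiar from subset selection.

**Lemma B.1.** *Let $|h_i''|\le1/2$ and $J_i>0$. Put $h_i^\sharp(r)=\max\{h_i(r),\ r^2/2+h_i(0)-J_i\}$ and $\mu=1/(32K)$. Then, for $t\ge0$,*

$$
\mathbb P\Big(\mathcal M(h^\sharp)>\mathcal M(h)+2|\mathbb Eh'(r^*)|^2+t\Big)\le e^{-\mu t}\Big(\exp\Big(2\sum_ie^{-\mu J_i}\Big)-1\Big).
$$

*Proof.* Put $B=I-H$. By Condition 2.2, $z=B^{1/2}\omega$, where $\omega$ is centered Gaussian with covariance at most $KI$. Since $B+H=I$, the function

$$
\Phi(\omega,u)=\tfrac12|\omega|^2+\tfrac12|u|^2-\sum_ih_i\big((B^{1/2}\omega+H^{1/2}u)_i\big)
$$

has Hessian at least $I/2$ on $\mathbb R^{2N}$. At $(\omega,u^*)$, its value is $|\omega|^2/2-\mathcal M(h)$, its $u$-gradient vanishes, and its $\omega$-gradient is

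$$
\gamma=\omega-B^{1/2}h'(r^*).
$$

The map $\omega\mapsto\gamma$ is $2$-Lipschitz.

Given $u$, let $r=z+H^{1/2}u$ and $S=\{i:h_i^\sharp(r_i)>h_i(r_i)\}$. Let $r_S$ coincide with $r$ on $S$ and vanish elsewhere. Put $\omega'=\omega-B^{1/2}r_S$ and $u'=u-H^{1/2}r_S$. Then

$$
B^{1/2}\omega'+H^{1/2}u'=r-r_S,\qquad|\omega'|^2+|u'|^2=|\omega|^2+|u|^2-|r_S|^2 .
$$

Consequently,

$$
\sum_ih_i^\sharp(r_i)-\tfrac12|u|^2=\tfrac12|\omega|^2-\Phi(\omega',u')-\sum_{i\in S}J_i .
$$

Let $P_S$ be the orthogonal projection onto the span of the columns of $B^{1/2}$ indexed by $S$. This span contains $\omega'-\omega$. By strong convexity,

$$
\Phi(\omega',u')-\Phi(\omega,u^*)\ge\gamma\cdot(\omega'-\omega)+\tfrac14|\omega'-\omega|^2\ge-|P_S\gamma|^2 .
$$

With $\bar\gamma=\gamma-\mathbb E\gamma$, we conclude that

$$
\mathcal M(h^\sharp)\le\mathcal M(h)+2|\mathbb Eh'(r^*)|^2+\max_S\Big(2|P_S\bar\gamma|^2-\sum_{i\in S}J_i\Big).
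$$

Gaussian concentration gives $\mathbb Ee^{a\cdot\bar\gamma}\le e^{2K|a|^2}$ for all $a\in\mathbb R^N$. Let $\zeta$ be an independent standard Gaussian vector. For each fixed $S$,

$$
\mathbb Ee^{2\mu|P_S\bar\gamma|^2}=\mathbb Ee^{2\mu^{1/2}P_S\zeta\cdot\bar\gamma}\le\mathbb Ee^{|P_S\zeta|^2/4}\le2^{|S|}.
$$

Apply Markov's inequality and sum over nonempty $S$. The probability in question is at most $e^{-\mu t}\big(\prod_i(1+2e^{-\mu J_i})-1\big)$, which proves the lemma. ∎

**2. A concave surrogate.** Choose $q\ge1$ such that $|\partial_r^j\nabla_\theta g|\le C(1+|r|)^q$ for $j\le2$. Since $g(\cdot;0)=0$, we also have $|\partial_r^jg|\le C|\theta|(1+|r|)^q$. Let $\chi$ be a smooth even cutoff that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set

$$
\tilde g(r;\theta)=\chi\big(|\theta|^{1/(2q)}r\big)\,g(r;\theta).
$$

Then $|\partial_r^j\tilde g|\le C|\theta|^{1/2}$ for $j\le2$, and $|\nabla_\theta\tilde g|\le C|\theta|^{-1/2}$. Integrating the last bound along a segment gives

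$$
|\tilde g(r;\theta)-\tilde g(r;\theta')|\le C|\theta-\theta'|^{1/2}.\tag{B.1}
$$

The functions $g$ and $\tilde g$ differ only where $|\theta||r|^{2q}>1$. Hence, for some $k$,

$$
|\tilde g-g|\le C|\theta|^4(1+r^2)^k,\qquad|\tilde g'-\theta\cdot s'|\le C|\theta|^2(1+r^2)^k.\tag{B.2}
$$

In that region, Condition 2.1, item 2, gives $g\le r^2/2-c|\theta|^{-1/q}+C$. Thus, for small $|\theta|$ and all $r$,

$$
g(r;\theta)\le\max\big\{\tilde g(r;\theta),\ r^2/2+\tilde g(0;\theta)-c_1|\theta|^{-1/q}\big\}.\tag{B.3}
$$

Let $\tilde F$ be defined by (2.3) with $\tilde g$ in place of $g$. Fix $\theta\in\Theta_\varepsilon^N$ and $\varrho\in(0,\varepsilon]$. We apply Lemma B.1 with $h_i=\tilde g(\cdot;\theta_i)$ and $J_i=c_1(|\theta_i|+\varrho)^{-1/q}$. For small $\varepsilon$, we have $|h_i'|,|h_i''|\le\tau:=C\varepsilon^{1/2}\le1/2$ and

$$
2\sum_ie^{-\mu J_i}\le W:=\sum_i(|\theta_i|+\varrho)^{100}.
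$$

By (B.1) and (B.3), outside an event of probability at most $e^{-\mu t}(e^W-1)$,

$$
F(\theta')\le\tilde F(\theta)+2\|\mathbb Eh'(r^*)\|^2+C\varrho^{1/2}+t/N\tag{B.4}
$$

for all $\theta'\in\Theta_\varepsilon^N$ with $\max_i|\theta_i'-\theta_i|\le\varrho$.

If $f$ is even, then $h'(r^*)$ is odd in $z$, and $\mathbb Eh'(r^*)=0$. In general, the equation for $r^*$ gives $\|r^*-z\|\le2\|h'(z)\|$. Using (B.2), (A.1), and $\mathbb Es'(Z)=0$, we obtain

$$
\|\mathbb Eh'(r^*)\|^2\le2\|\mathbb Eh'(z)\|^2+8\tau^2\,\mathbb E\|h'(z)\|^2\le C\Delta_N+C\varepsilon\|\theta\|^2.\tag{B.5}
$$

**3. Proof of (3.1).** Since $|h_i''|\le\tau$,

$$
\tilde F(\theta)\le\langle h(z)\rangle+\frac{\|H^{1/2}h'(z)\|^2}{2(1-\tau)}.
$$

By (B.2), this implies $\mathbb E\tilde F(\theta)\le G(\theta)+C\varepsilon^{1/2}\|\theta\|^2$. Moreover, $\tilde F(\theta)$ is $N^{-1/2}$-Lipschitz in $z$, so it exceeds its mean by more than $\varrho$ with probability at most $e^{-c\varrho^2N}$.

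Choose a $\varrho$-net in $\mathcal T$ with $e^{o(N)}$ points. At each of them, apply (B.4) with $t=(W+\varrho N)/\mu$. The exceptional probability is at most $e^{-\varrho N}$, and $t/N\le C\varepsilon\|\theta\|^2+C\varrho$. The functions $G$ and $\|\theta\|^2$ are Lipschitz. By (B.5) and a union bound, w.h.p.

$$
F(\theta)\le G(\theta)+C\varepsilon^{1/2}\|\theta\|^2+C\varrho^{1/2}+o(1)\quad\text{for all }\theta\in\mathcal T.
$$

Since $\varrho$ is arbitrary, (3.1) follows.

**4. Proof of (3.2).** Let $\theta\ne0$ and $\psi=\theta\cdot s'/|\theta|$. Take $d$ from Lemma A.2, and substitute $u=|\theta|H^{1/2}(\psi(z)-\mathbb E\psi(z))$ into (2.3). By Taylor's formula,

$$
F(\theta)\ge\langle g(z;\theta)\rangle+|\theta|^2\langle\psi(z)d\rangle-\tfrac12|\theta|^2\big\langle(\psi(z)-\mathbb E\psi(z))d\big\rangle-C|\theta|^3\big\langle(1+z^2+d^2)^k\big\rangle .
$$

We have $\|\mathbb E\psi(z)\|\to0$, either by symmetry or by (A.1). Lemma A.2 now yields (3.2). ∎

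## Appendix C. Proof of Lemma 3.2

Let $r=z+\delta$ with $\delta\in\operatorname{ran}H$, so that $\|r\|^2=\|z\|^2+\|\delta\|^2$. Given $\varrho>0$, choose $J=J(\varrho)\ge1$ with $2e^{-\mu J}<\mu\varrho$. Lemma B.1 with $h=0$, $J_i=J$, and deviation $\varrho N$ shows that w.h.p. $\langle(r^2/2-J)_+\rangle\le\|\delta\|^2/2+\varrho$ for all $\delta$. Since $\|z\|\to1$, w.h.p.

$$
\big\langle\min(r^2/2,J)\big\rangle\ge\tfrac12-2\varrho\quad\text{for all }\delta\in\operatorname{ran}H.\tag{C.1}
$$

Put $U(r;\theta)=r^2/2-g(r;\theta)$. Then

$$
F(\theta+(t,0))=\tfrac12\|z\|^2-t-\inf_\delta\big\langle U(e^{-t}r;\theta)\big\rangle .\tag{C.2}
$$

**1.** Take $\varrho=1/8$. By (C.1), the fraction of indices with $r_i^2\ge1/4$ is at least $1/(8J)$. Put $\varepsilon_2=1/(16J)$. For $|\theta|\le\varepsilon_2$, formula (2.1) gives

$$
U(r;\theta)\ge\frac1{2\varepsilon_2}\ln\big(1+\varepsilon_2r^2/2\big)-1 .
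$$

Hence, w.h.p., (C.2) is at most $2-t-\ln(1+\varepsilon_2e^{-2t}/8)$. This is less than $-1$ for $|t|\ge T$, where $T$ depends only on $K$.

**2.** Let $\varepsilon'\le|t|\le T$, and take a small $\varrho$ with the corresponding $J(\varrho)$. The function $U(r;\theta)$ increases in $|r|$ and tends to $r^2/2$ locally uniformly as $\theta\to0$. Therefore, for small $\varepsilon$, all $|\theta|\le\varepsilon$, and all $r$,

$$
U(e^{-t}r;\theta)\ge e^{-2t}\min(r^2/2,J(\varrho))-\varrho .
$$

By (C.1), w.h.p. (C.2) is at most $\frac12-t-\frac12e^{-2t}+2(e^{2T}+1)\varrho$. The function $\frac12-t-\frac12e^{-2t}$ is negative and bounded away from zero for $|t|\ge\varepsilon'$. A sufficiently small $\varrho$ completes the proof. ∎

## Appendix D. Proof of Lemma 4.1

**1. Reduction to $\tilde F$.** Take a net in $\Theta_{\varepsilon_1}$ with mesh $\varrho=N^{-4}$ and $O(N^8)$ points. Apply (B.4) at each point, recalling that $f$ is even.

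For $|\theta|\le N^{-1/5}$, take $t=0$. The exceptional probability is $e^W-1=O(N^{-19})$. For $|\theta|>N^{-1/5}$, take $t=N|\theta|^4\ge N^{1/5}$. If $\varepsilon_1$ is small, then $W\le\mu t/2$, and the exceptional probability is at most $\exp(-\mu N^{1/5}/2)$. Using (B.1), we conclude that w.h.p.

$$
F(\theta)\le\tilde F(\theta)+C\big(|\theta|^4+N^{-2}\big)\quad\text{for all }\theta\in\Theta_{\varepsilon_1}.\tag{D.1}
$$

**2. An almost optimal mean.** Put $d=H\,\mathrm{He}_3(z)$ and

$$
\Pi(\theta)=\langle g(z+\eta d;\theta)\rangle-\tfrac12\eta^2\|d\|^2\le F(\theta).
$$

By Lemma A.2, each empirical moment of $(z,d)$ is w.h.p. bounded by an absolute constant. The objective defining $\tilde F$ is $\frac12$-strongly concave with respect to $\|\cdot\|$. Since $Hz=0$, its gradient at $u=\eta d$ equals

$$
H\big[\tilde g'(z+\eta d;\theta)-2bz-\eta\,\mathrm{He}_3(z)\big].
$$

By (B.2), this gradient has $\|\cdot\|$-norm $O(|\theta|^2)$, and the value at this point is $\Pi(\theta)+O(|\theta|^4)$. Hence $\tilde F\le\Pi+C|\theta|^4$, and (D.1) yields $F=\Pi+O(|\theta|^4+N^{-2})$.

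The Taylor expansion of $\Pi$ now gives (4.1). Its coefficients are empirical means of polynomials in $(z_i,d_i)$. The estimates for $\ell_b$ and $\ell_\eta$ follow from (A.2) and $\operatorname{tr}\Sigma=N$. Since $\langle zd\rangle=0$ and $\langle\mathrm{He}_3(z)d\rangle=\|d\|^2$,

$$
Q_N(\theta)=\tfrac12\big\langle\theta^T\nabla^2_\theta g(z;0)\theta\big\rangle+\tfrac12\eta^2\|d\|^2\ \to\ -b^2-\tfrac34\eta^2+3\kappa\eta^2
$$

by (A.1) and Lemmas A.1 and A.2.

**3. The cubic coefficient.** Write $g(r;0,\eta)=\eta g_1+\eta^2g_2+\eta^3g_3+\cdots$, where the $g_j$ are polynomials and $g_1=\mathrm{He}_4/4$. The coefficient of $\eta^3$ in $\Pi$ is

$$
\big\langle g_3(z)+g_2'(z)\,d+\tfrac32\mathrm{He}_2(z)\,d^2\big\rangle .\tag{D.2}
$$

By Lemma A.2, it suffices to find the limit of its expectation.

At $b=0$, we have $\int f\,dr=1$ and $\int\mathrm{He}_4f\,dr=6\eta/(1-4\eta)$. Both identities can be expanded in $\eta$ under the integral sign, because $f\le C_k(1+r^2)^{-k}$ for each $k$ and all sufficiently small $\eta$. With expectations taken at $Z$, this gives

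$$
\mathbb E\big[g_3+g_1g_2+g_1^3/6\big]=0,\qquad\mathbb E\big[\mathrm{He}_4\,(g_2+g_1^2/2)\big]=24 .
$$

Since $\mathbb E\,\mathrm{He}_4^3=1728$, we get $\mathbb E[\mathrm{He}_4\,g_2]=-30$ and $\mathbb Eg_3=\frac{15}2-\frac92=3$. Thus, the first term in (D.2) contributes $3$. By Lemma A.1, the second contributes $\kappa\,\mathbb E[g_2'\,\mathrm{He}_3]=\kappa\,\mathbb E[g_2\,\mathrm{He}_4]=-30\kappa$.

In the third term, (A.2) and the moment bounds allow us to replace $\mathrm{He}_2(z_i)$ by $:\!z_i^2\!:$ and $d_i$ by $\bar d_i=\sum_jH_{ij}:\!z_j^3\!:$. (The difference $d_i-\bar d_i$ is Gaussian with bounded variance.) Put $\mathcal D_i=\sum_j\Sigma_{ij}\,\partial/\partial z_j$. Integrating by parts twice, we obtain

$$
\mathbb E\big[:\!z_i^2\!:\bar d_i^{\,2}\big]=2\,\mathbb E(\mathcal D_i\bar d_i)^2+2\,\mathbb E\big[\bar d_i\,\mathcal D_i^2\bar d_i\big].
$$

The last expectation vanishes by (A.2), since $\mathcal D_i^2\bar d_i$ is linear in $z$. Further,

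$$
\mathcal D_i\bar d_i=3\sum_jH_{ij}\Sigma_{ij}:\!z_j^2\!: .
$$

The term with $j=i$ has second moment $18H_{ii}^2\Sigma_{ii}^4$, whose average over $i$ tends to $18\kappa^2$. The sum of the other terms has second moment at most $18K^2\sum_{j\ne i}\Sigma_{ij}^4$, whose average is $18K^2D_N\to0$. Hence the third term in (D.2) contributes $\frac32\cdot36\kappa^2=54\kappa^2$. The three contributions add up to $c_3(\kappa)$. ∎
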